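# A Converse to Sensitivity Analysis for Static Traffic User Equilibria with Strongly Monotone Arc Costs

Claude

*Autonomous unpublished manuscript*

Sensitivity analysis computes the semiderivative of a traffic user equilibrium from the network. This paper determines which maps can result. We observe the flows on selected arcs, the flows weighted by the cost perturbations, and the travel costs of the origin-destination (OD) pairs whose demands are perturbed. We assume that the base demand is positive, the cost Jacobian is positive definite, and the perturbed OD pairs form a forest. A map is the semiderivative of some such problem if and only if it is piecewise linear, is monotone, and satisfies a rigidity condition in the case of equality. It arises from separable costs if and only if it also satisfies reciprocity. With $k$ perturbed demands, every admissible map is realized exactly on a planar acyclic network with affine costs and $\max\{k,2\}$ OD pairs. Strictly monotone piecewise affine maps are realized on any prescribed box of finite perturbations, with tolls on single arcs. We give no bound on the size of the network.

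*Key words:* traffic user equilibrium; semiderivative; comparative statics; realization; linear complementarity

## Introduction

Sensitivity analysis of traffic equilibria began with the search for general laws governing the response of flows and travel costs to changes in the data. Later work showed how to compute that response on a given network. Here we return to the first question and give, for the class of problems defined below, a complete list of first-order laws.

The argument has two parts. Section 1 represents a piecewise linear monotone relation by a complementarity problem with a positive definite matrix. Section 2 converts that problem into a road network and states the main theorems. Section 3 contains three examples, and §4 concludes.

A function is *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral convex cones covering its domain. *Piecewise affine* functions are defined likewise, using polyhedral convex sets. A matrix $L$, symmetric or not, is *positive definite* if $\langle Lx,x\rangle>0$ for $x\ne0$. A function $g$ is *semidifferentiable* at $x^0$ if $g(x^0+h)=g(x^0)+\dot g(h)+o(\|h\|)$ for a continuous, positively homogeneous function $\dot g$, its *semiderivative*.

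We use the fixed-demand model of Lu (2008). Let $\Delta$ and $\Lambda$ be the arc-route and OD-route incidence matrices of a network. A route flow $q\ge0$ with $\Lambda q=d$ produces the arc flow $x=\Delta q$ and the arc costs $f(u,x)$, where $u\in\mathbb R^m$ is a parameter. It is an equilibrium if every used route of each OD pair $w$ has the least cost $\psi_w$ available to that pair.

Fix an equilibrium $x^0$ for $(u^0,d^0)$, let $f$ be continuously differentiable near $(u^0,x^0)$, and put
$$L=d_xf(u^0,x^0),\qquad M=d_uf(u^0,x^0).$$
We perturb $u$ in a direction $r\in\mathbb R^m$, and the first $k$ demands in a direction $s\in\mathbb R^k$. The other demands stay fixed, and $s$ is padded with zeros when necessary. We call the problem *regular* if $d^0>0$, $L$ is positive definite, and the $k$ perturbed pairs, viewed as edges joining origin to destination, form a forest. The last requirement says that the node imbalances determine $s$.

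In a regular problem $x$ and $\psi$ are semidifferentiable (see §2.1). Select $l$ arcs on which traffic is counted. The *first-order response* is the map $(r,s)\mapsto(\zeta,\xi,\eta)\in\mathbb R^l\times\mathbb R^m\times\mathbb R^k$ given by
$$\zeta=(\dot x_a)_{a\text{ counted}},\qquad \xi=M^T\dot x,\qquad \eta=(\dot\psi_1,\dots,\dot\psi_k). \tag{0.1}$$
If $u_i$ is a toll on one arc, then $\xi_i$ is the change of flow on that arc.

Let the prefix $\delta$ denote the difference between the values at two arguments $(r,s)$ and $(r',s')$. We consider four conditions.

**C1.** The map $(\zeta,\xi,\eta)$ is piecewise linear.

**C2 (monotonicity).** For any two arguments,
$$\langle\delta\eta,\delta s\rangle-\langle\delta\xi,\delta r\rangle\ge0. \tag{0.2}$$

**C3 (rigidity).** There is a single matrix $N\in\mathbb R^{k\times m}$ such that equality in (0.2) always implies $\delta s=0$, $\delta\zeta=0$, $\delta\xi=0$, and $\delta\eta=N\delta r$.

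**C4 (reciprocity).** The map $(\xi,\eta)$ is the gradient of a function $V(r,s)$.

Theorem 2.4 says that C1–C3 characterize the first-order responses of regular problems, and that C1–C4 characterize those with separable costs. We call a map *strictly monotone* if (0.2) is strict for distinct arguments, in which case C3 is automatic. Theorem 2.5 realizes strictly monotone piecewise affine maps exactly over a whole box of perturbations.

Qualitative laws of the type (0.2) go back to Beckmann, McGuire, and Winsten (1956), Hall (1978), and Dafermos and Nagurney (1984), and reciprocity comes from the Beckmann potential. Fisk (1979) showed that some other plausible laws fail. Tobin and Friesz (1988), Qiu and Magnanti (1989), and Patriksson and Rockafellar (2003) developed derivatives and directional derivatives. Lu (2008) obtained semiderivatives under joint cost and demand perturbations by proving that the feasible arc flow set moves locally by translation. That property is the source of the matrix $N$ in C3.

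Englert, Franke, and Olbrich (2010) showed that with one OD pair and separable costs, no arc flow changes by more than the change in demand, whereas with several pairs there is no such bound. The breakpoints, smoothness, and monotonicity of the dependence on demand have since been studied by Klimm and Warode (2018), Cominetti, Dose, and Scarsini (2023a, b), and Wang, Shao, and Wu (2026). These works derive properties of equilibria or give counterexamples. We know of no earlier exact characterization of the semiderivatives.

Realization theorems are familiar in other subjects. The model for our question is the characterization of excess demand functions by Sonnenschein (1973), Mantel (1974), and Debreu (1974). Itai (1978) reduced linear programming to two-commodity flow, and Kyng and Zhang (2017) gave a related reduction for linear systems. Hempel, Goulart, and Lygeros (2015) recovered piecewise affine maps from solutions of parametric programs, which parallels the freedom of $\zeta$ here. Chua and Curtin (1978) realized reciprocal piecewise linear $n$-ports with two-terminal resistors and a transformer, without requiring the resistors to be monotone. Our main difficulty is to prescribe the conjugate quantities $\xi$ and $\eta$ exactly while keeping the costs strongly monotone.

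## 1. Techniques

This section does not involve networks, and its notation is independent of the traffic model.

### 1.1. Gram Matrices for Euclidean Fans

A *fan* $\mathcal F$ is a finite collection of simplicial cones, closed under taking faces, any two of which meet in a common face. Its union is $|\mathcal F|$. The *carrier* $F(p)$ of a point $p\in|\mathcal F|$ is the smallest cone containing it. Given finitely many polyhedral convex cones, there is a fan with the same union in which each of them is a union of cones. To obtain one, cut by their defining hyperplanes and the coordinate hyperplanes, and subdivide barycentrically.

Fix a generator $e_i$ on each ray. Each $p\in|\mathcal F|$ then has nonnegative coordinates $p_i$, which are supported on its carrier and continuous in $p$. The *reduction* $(\bar p,\bar p')$ of a pair $(p,p')$ results from subtracting $\sum_i\min\{p_i,p_i'\}e_i$ from both points. The reduced pairs whose coordinates sum to one form a compact set, and on that set $\bar p\ne\bar p'$.

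A fan is *Euclidean* if the span of each cone carries an inner product $p\cdot p'$, and these agree on common faces. Write $|p|$ for the norm. A *bound* is a bilinear function $b$ on a product $F\times F'$ of two cones such that
$$2b(p,p')\le|p|^2+|p'|^2,\quad\text{with equality if and only if }p=p'. \tag{1.1}$$
It is *exact* if $b(p,p')=p\cdot p'$ whenever $p$ or $p'$ lies in $F\cap F'$.

**Theorem 1.1.** *Let $\mathcal B$ be a finite set of bounds on a Euclidean fan $\mathcal F$. There are points $g_1,\dots,g_n\in|\mathcal F|$ and a symmetric positive definite matrix $G$ with the following properties.*

(a) *$G_{ij}\ge b(g_i,g_j)$ for every $b\in\mathcal B$ defined at $(g_i,g_j)$.*

(b) *Each $p\in|\mathcal F|$ can be written as $\sum_i\lambda_ig_i$ with $\lambda\ge0$, where $g_i\in F(p)$ and $G_{ij}=g_i\cdot g_j$ for all $i,j$ in the support of $\lambda$.*

The proof lowers the dimension by passing to the boundaries of Voronoi cells. This idea comes from the theory of piecewise linear isometries of Zalgaller (1958) and Krat (2004); see also Minemyer (2012). Here we must in addition respect the bounds and keep $G$ nonsingular. Two lemmas prepare for this.

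**Lemma 1.2.** *There are a subdivision of $\mathcal F$ and a finite set $\mathcal B'$ of exact bounds on it such that, whenever $b\in\mathcal B$ is defined at $(p,p')$, some $b'\in\mathcal B'$ is defined there and satisfies $b'(p,p')\ge b(p,p')$.*

**Proof.** Fix $b$ on $F\times F'$, and let $e_i$, $i\in I$, generate $H=F\cap F'$. For a bilinear function $\beta$, write $D_\beta(p,p')=\frac12|p|^2+\frac12|p'|^2-\beta(p,p')$. Because $D_b$ is minimal at $(e_i,e_i)$, the linear functions
$$A_i(p)=p\cdot e_i-b(p,e_i),\qquad A_i'(p')=e_i\cdot p'-b(e_i,p')$$
are nonnegative on $F$ and $F'$, respectively. Polarizing $b(h,h)=|h|^2$ then shows that they vanish on $H$. Hence
$$b^\circ(p,p')=b(p,p')+\sum_{i\in I}\,[A_i(p)p_i'+A_i'(p')p_i]$$
equals $p\cdot p'$ when either argument lies in $H$. It follows that $D_{b^\circ}$ is unchanged by reduction.

Let $\sigma(p)$ be the sum of the coordinates of $p$ outside $I$. If $\sigma(p)\sigma(p')=0$, then $D_{b^\circ}=\frac12|p-p'|^2$. By compactness of the normalized reduced pairs, there is $\mu>0$ such that
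$$p\ne p',\ \ D_{b^\circ}(p,p')\le0\quad\Longrightarrow\quad \mu\min\{\sigma(p),\sigma(p')\}\ge\max\{\bar p_i,\bar p_i'\}\ \text{ for all }i. \tag{1.2}$$
For $I_0\subset I$, let $\tau_i(p)=\mu\sigma(p)$ if $i\in I_0$ and $\tau_i(p)=p_i$ otherwise, and set
$$b_{I_0}(p,p')=b^\circ(p,p')-\sum_{i\in I}\,[A_i(p)\tau_i(p')+A_i'(p')\tau_i(p)].$$
This function is a bound. Indeed, $D_{b_{I_0}}$ vanishes when $p=p'$ and is positive wherever $D_{b^\circ}$ is. In the remaining case, (1.2) gives $\tau_i(p)\ge\bar p_i$ and $\tau_i(p')\ge\bar p_i'$, so that $D_{b_{I_0}}(p,p')\ge D_b(\bar p,\bar p')>0$.

Subdivide $\mathcal F$ so that, for every $b$, none of the functions $p_i-\mu\sigma(p)$ takes both signs on a cone contained in $F$ or in $F'$. For cones $C\subset F$ and $C'\subset F'$ of the subdivision, let $I_0$ index the coordinates that are positive somewhere on $C\cap C'$. Since $\sigma=0$ on $C\cap C'$, we have $p_i\ge\mu\sigma(p)$ on $C\cup C'$ for $i\in I_0$. Thus $b_{I_0}\ge b$ on $C\times C'$. All of $A_i$, $A_i'$, and $\tau_i$ vanish on $C\cap C'$, so the restriction of $b_{I_0}$ to $C\times C'$ is exact. These restrictions form $\mathcal B'$. □

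Let $X$ be the set of unit vectors of $|\mathcal F|$. Write $\angle(p,p')=\arccos(p\cdot p')$ for unit vectors in a common cone, and $\angle_b(p,p')=\arccos\max\{b(p,p'),-1\}$. The caps used in the next proof resemble the protecting balls of conforming Delaunay triangulation (Murphy, Mount, and Gable 2001).

**Lemma 1.3.** *Let $\mathcal B$ be a finite set of exact bounds. There is a finite set $S\subset X$, meeting every ray of $\mathcal F$, such that the function $\rho(p)=\min\{\angle(p,s):s\in S\cap F(p)\}$ satisfies*
$$\rho(p)<\angle_b(p,p')+\angle(p',s) \tag{1.3}$$
*whenever $b\in\mathcal B$ has domain $F\times F'$, $p\in F\cap X$, $p'\in F'\cap X$, and $s\in(S\cap F')\setminus F(p)$.*

**Proof.** There are four steps.

*Step 1: a lower estimate for the right side of (1.3).* Let $E$ and $E^*$ be faces of $F$ and $F'$, and put $H=E\cap E^*$. In the span of $F$ or $F'$, decompose $p=p_H+p^\perp$ orthogonally, with $p_H\in\operatorname{span}H$. Extend $b$ bilinearly to the spans. Exactness gives
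$$b(p,p')=p_H\cdot p_H'+b(p^\perp,p'^\perp).$$
For $h\in H$ with large coordinates, $h+p^\perp\in F$ and $h+p'^\perp\in F'$. Applying (1.1) to these two points shows that it also holds for $(p^\perp,p'^\perp)$.

If $p\in E$ and $s\in E^*$ satisfy $p^\perp=s^\perp$, then $h+p^\perp\in E\cap E^*=H$ for large $h$, so $p^\perp=0$. By compactness there is therefore $\gamma\in(0,1)$ such that all $p\in E$, $p'\in F'$, and $s\in E^*$ satisfy
$$b(p^\perp,p'^\perp)\le\gamma|p^\perp||p'^\perp|\quad\text{or}\quad p'^\perp\cdot s^\perp\le\gamma|p'^\perp||s^\perp|. \tag{1.4}$$
Choose one $\gamma$ for all $b$, $E$, and $E^*$.

Take unit vectors $n_1,n_2\in\mathbb R^2$ with inner product $\gamma$. For unit $p,p',s$, consider the following unit vectors of $\operatorname{span}H\oplus\mathbb R^2$:
$$(p_H,|p^\perp|n_1),\qquad(p_H',|p'^\perp|n_j),\qquad(s_H,|s^\perp|n_2).$$
Here $j=2$ if the first alternative in (1.4) holds, and $j=1$ otherwise. The two consecutive inner products are at least $b(p,p')$ and $p'\cdot s$. The spherical triangle inequality yields
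$$\angle_b(p,p')+\angle(p',s)\ge\arccos\ell(p),\qquad \ell(p):=p_H\cdot s_H+\gamma|p^\perp||s^\perp|. \tag{1.5}$$
The function $\ell$ is sublinear on $E$.

*Step 2: caps.* For a nonzero cone $H$, let $O_H$ consist of the points whose coordinates on the generators of $H$ are positive and exceed all their other coordinates. This set is open in $|\mathcal F|$ and contains the relative interior of $H$. Two such sets meet only if the cones are nested.

For $c\in X$ and $\kappa_c\in(0,1)$, the *cap* of $c$ consists of the unit vectors $p$ that share a cone with $c$ and satisfy $p\cdot c\ge\kappa_c$. Choose $\kappa_c$ so close to one that the cap lies in $O_{F(c)}$ and
$$\kappa_c^2\ge1-(1-\gamma^2)|c-c_H|^2 \tag{1.6}$$
for every cone $H$ that does not contain $c$ but lies in a common cone with it. By compactness, there is a finite set $C$ of centers such that each $p\in X$ lies in the cap of some $c\in C$ with $p\cdot c>\kappa_c$. Such a center belongs to $F(p)$.

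For a nonzero cone $E$ with relative boundary $\partial E$, put
$$S_E=\{q\in E\cap X:\ q\cdot c\le\kappa_c\text{ for all }c\in C\cap\partial E\}.$$
This is a compact subset of the relative interior of $E$. If $E$ is a ray, it consists of the unit vector of $E$.

*Step 3: the inequality for the sets $S_E$.* Let $p\in X$ and $E=F(p)$. Minimize $|z|+\sum_ct_c\kappa_c$ over all decompositions
$$p=z+\sum_{c\in C\cap\partial E}t_cc,\qquad z\in E,\quad t\ge0.$$
The minimum is attained, because the objective is coercive.

Suppose that $z=0$ at the minimum. Since $p\notin\partial E$, two centers $c,c'$ of positive weight have carriers that are not nested. Their caps are closed and disjoint, so some point $q=ac+a'c'$ of the arc joining them lies in neither. Then $1=q\cdot q<a\kappa_c+a'\kappa_{c'}$, and moving a small multiple of $q$ from the sum into $z$ lowers the objective. Hence $z\ne0$. Put $q=z/|z|$.

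If $q\in\partial E$, some center $c\in F(q)$ has $q\cdot c>\kappa_c$, and moving a small multiple of $c$ out of $z$ lowers the objective. Hence $q$ is in the relative interior of $E$. The optimality conditions now give $q\in S_E$, with $q\cdot c=\kappa_c$ whenever $t_c>0$.

Let $s\in S_{E^*}\setminus E$, and form $H$ and $\ell$ as in Step 1. Then $H\subset\partial E^*$ and $s^\perp\ne0$, so $\ell(q)<1$. A center $c\in H$ satisfies $\ell(c)=c\cdot s\le\kappa_c$. A center $c\in E\setminus H$ satisfies $\ell(c)\le\kappa_c$ by the Cauchy–Schwarz inequality and (1.6). By sublinearity,
$$\ell(p)<|z|+\sum_ct_c\kappa_c=p\cdot q.$$
Together with (1.5), this proves (1.3) for the set $S^\infty=\bigcup_ES_E$.

*Step 4: passage to a finite set.* Fix $b$, $E$, and $E^*$ with $E^*\not\subset E$. The function
$$\angle_b(p,p')+\angle(p',s)-\min_{q\in S^\infty\cap E}\angle(p,q)$$
is continuous and positive on the compact set $(E\cap X)\times(F'\cap X)\times S_{E^*}$. These finitely many functions have a common lower bound $\epsilon>0$. Let $S$ be the union of finite $\epsilon/2$-nets of the sets $S_E$. □

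**Proof of Theorem 1.1.** We use induction on the largest dimension of a cone. In dimension zero the empty list suffices. By Lemma 1.2 we may assume that the bounds are exact. Add to $\mathcal B$ their transposes and the inner products of all cones. Take $S$ from Lemma 1.3, and call its elements *sites*.

For $p\ne0$, put $\phi(p)=\max\{p\cdot s:s\in S\cap F(p)\}$, and call the maximizers the *nearest sites* of $p$. Put $\phi(0)=0$. By exactness, and by (1.3) with $p'=s$,
$$b(p,s)\le\phi(p),\quad\text{strictly if }p\ne0\text{ and }s\notin F(p), \tag{1.7}$$
whenever the left side is defined. In particular, $\phi(p)=\max_{s\in S\cap F}p\cdot s$ on every nonzero cone $F$.

Let $Y$ consist of the origin and the points with at least two nearest sites. Within a cone $F$, these points lie in the hyperplanes $p\cdot(s-s')=0$. Thus $Y$ is the union of a fan $\mathcal Y$ of smaller dimension, chosen so that $\phi$ is linear on its cones and each $Y\cap F$ is a union of its cones.

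We claim that
$$\angle_b(p,p')>|\rho(p)-\rho(p')| \tag{1.8}$$
for distinct unit vectors $p,p'\in Y$ at which $b$ is defined. After transposing, we may assume that $\rho(p)\ge\rho(p')$. Let $s$ be a nearest site of $p'$. If $s\notin F(p)$, the claim is (1.3).

Otherwise $s$ lies in both cones $F,F'$ of the domain of $b$. Write
$$p=(\cos\alpha)s+(\sin\alpha)n,\qquad p'=(\cos\alpha')s+(\sin\alpha')n',$$
where $n,n'$ are unit vectors orthogonal to $s$. No site belongs to $Y$, so $0<\alpha'=\rho(p')\le\rho(p)\le\alpha<\pi$. For small $\epsilon>0$ we have $s+\epsilon n\in F$ and $s+\epsilon n'\in F'$. Exactness and (1.1) give $b(n,n')\le1$, with equality only if $n=n'$. Hence $\angle_b(p,p')\ge\alpha-\alpha'$, and (1.8) can fail only if $\alpha=\rho(p)$ and $n=n'$. In that case $p'=as+a'p$ with $a,a'>0$, and every other site $s'\in F(p')=F(p)$ satisfies
$$p'\cdot s'<a+a'\phi(p)=p'\cdot s.$$
This contradicts $p'\in Y$ and proves the claim.

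On the cones of $\mathcal Y$, replace each inner product by $p\cdot p'-\phi(p)\phi(p')$, and each bound by the restrictions of $b(p,p')-\phi(p)\phi(p')$. A former unit vector $p$ now has length $\sin\rho(p)>0$, and (1.8) gives
$$b(p,p')-\phi(p)\phi(p')<\sin\rho(p)\sin\rho(p')\qquad(p\ne p').$$
By homogeneity the new functions satisfy (1.1). Applied to the new inner products, this also shows that they are positive definite. The induction hypothesis supplies points $g_i\in Y$ and a matrix $G'$.

Append the sites to this list, and define a symmetric matrix by
$$G_{ij}=G'_{ij}+\phi(g_i)\phi(g_j),\qquad G_{is}=\phi(g_i),\qquad G_{ss}=1,\qquad G_{ss'}=1-\epsilon\quad(s\ne s').$$
For small $\epsilon>0$, property (a) follows from (1.7) and $b(s,s')<1$. With $\bar t=\sum_st_s$, the quadratic form of $G$ at $(\lambda,t)$ is
$$\lambda^TG'\lambda+\Big(\bar t+\sum_i\lambda_i\phi(g_i)\Big)^2-\epsilon\bar t^{\,2}+\epsilon\sum_st_s^2.$$
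For small $\epsilon$, the first three terms are positive definite in $(\lambda,\bar t)$. Thus $G$ is positive definite.

To prove (b), let $s$ be a nearest site of $p\ne0$. Take the largest $t\ge0$ for which $y=p-ts$ lies in the pointed cone $\{q\in F(p):\phi(q)=q\cdot s\}$. If $y\ne0$, then $s\in F(y)$ by (1.7), so maximality of $t$ forces a second nearest site. Hence $y\in Y$. Write $y=\sum_i\lambda_ig_i$ by the induction hypothesis. The function $\phi(q)-q\cdot s$ is linear and nonnegative on the carrier of $y$ in $\mathcal Y$, and it vanishes at $y$. Therefore $G_{is}=g_i\cdot s$ whenever $\lambda_i>0$, and $p=ts+\sum_i\lambda_ig_i$ is the required representation. □

### 1.2. Complementarity Representations

**Proposition 1.4.** *Let $\Gamma\subset\mathbb R^\nu\times\mathbb R^\nu$ be a finite union of polyhedral convex cones, let $Z$ be its projection on the first factor, and let $g$ be a piecewise linear map on $Z$. Suppose that all $(v,y),(v',y')\in\Gamma$ with $v\ne v'$ satisfy*
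$$\langle y-y',v-v'\rangle>0. \tag{1.9}$$
*Then there are a matrix $R$ with columns $v_1,\dots,v_n\in Z$ and a positive definite matrix $G$ such that each $(v,y)\in\Gamma$ admits a vector $\lambda$ with*
$$R\lambda=v,\qquad\sum_i\lambda_ig(v_i)=g(v),\qquad0\le\lambda\perp G\lambda-R^Ty\ge0. \tag{1.10}$$
*The matrix $G$ can be taken symmetric if the same pairs satisfy*
$$2\langle y,v'\rangle<\langle y,v\rangle+\langle y',v'\rangle. \tag{1.11}$$

**Proof.** For $(v,y),(v,y')\in\Gamma$ with $v\ne0$, apply (1.9) to $(v,y)$ and $(tv,ty')$, and let $t$ tend to one from either side. This shows that $\langle y,v\rangle$ depends only on $v$. Denote it by $|v|^2$.

Cut $\Gamma$ into pointed cones, and call a face of one of them a *sheet* if the projection is injective on it. For $v,v'\in Z$, the number
$$\beta(v,v')=\sup\{\langle y,v'\rangle:(v,y)\in\Gamma\}$$
is finite by (1.9). It is attained at a vertex of the fiber over $v$ of one of the cones, and hence on a sheet.

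Choose a fan with union $Z$ such that $g$ is linear on its cones and the projection of every sheet is a union of cones. Over each cone there is at least one sheet $\tau$, which is the graph of a linear map $y_\tau$. By (1.9), the quadratic forms $|v|^2=\langle y_\tau(v),v\rangle$ make the fan Euclidean. For all pairs of cones and all sheets $\tau,\tau'$ over them, the functions
$$\tfrac12\langle y_\tau(v),v'\rangle+\tfrac12\langle y_{\tau'}(v'),v\rangle$$
are bounds. Theorem 1.1 gives points $v_i$ and a symmetric matrix $G^0$ with $G^0_{ij}\ge\frac12(\beta_{ij}+\beta_{ji})$, where $\beta_{ij}=\beta(v_i,v_j)$. Put $G_{ji}=G^0_{ij}+\frac12(\beta_{ij}-\beta_{ji})$. Under (1.11), use instead the bounds $\langle y_\tau(v),v'\rangle$, and put $G=G^0$. In both cases $G_{ji}\ge\beta_{ij}$, and the symmetric part of $G$ is $G^0$.

Given $(v,y)\in\Gamma$, take $\lambda$ from Theorem 1.1(b). The two equations in (1.10) hold because the points $v_i$ in its support lie in the carrier of $v$. For each $j$, choose a sheet $\tau$ attaining $\beta(v,v_j)$. It lies over the whole carrier of $v$, so
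$$\langle y,v_j\rangle\le\sum_i\lambda_i\langle y_\tau(v_i),v_j\rangle\le\sum_i\lambda_i\beta_{ij}\le(G\lambda)_j.$$
Finally, $\lambda^TG\lambda=|v|^2=\langle y,R\lambda\rangle$, which is the complementarity in (1.10). □

The last identity also shows that $\lambda$ is bounded on bounded subsets of $\Gamma$. The next lemma turns linear functions of $\lambda$ into independent variables. It uses the form of the exact penalty function of Fletcher (1970).

**Lemma 1.5.** *Let $G\in\mathbb R^{n\times n}$ be positive definite, and let $A,T\in\mathbb R^{j\times n}$. There is a positive definite matrix $Q$, symmetric if $G$ is, such that*
$$Q\begin{bmatrix}A\lambda\\ \lambda\end{bmatrix}=\begin{bmatrix}T\lambda\\ G\lambda-A^TT\lambda\end{bmatrix}\quad\text{for all }\lambda. \tag{1.12}$$

**Proof.** Let $Q$ be the sum of $\operatorname{diag}(0,G)$ and the Hessian in $(a,\lambda)$ of $\langle T\lambda,a-A\lambda\rangle+\frac\mu2\|a-A\lambda\|^2$. Differentiation gives (1.12). With $e=a-A\lambda$, the quadratic form of $Q$ is $\lambda^TG\lambda+2\langle T\lambda,e\rangle+\mu\|e\|^2$, which is positive definite for large $\mu$. □

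## 2. Responses of Traffic User Equilibria

Section 2.1 derives C1–C4, and §2.2 constructs the networks. Sections 2.3 and 2.4 treat first-order and finite perturbations, respectively. The theorems are collected in §2.5.

### 2.1. Necessary Conditions

We need the following case of Lu (2008, Theorem 2.3, with (2.15) and (2.27) there). Suppose that $d^0>0$ and that $L$ is positive definite. Fix an equilibrium route flow, choose a used route $p(w)$ for each OD pair, and let $\Delta_1$ consist of the corresponding columns of $\Delta$. Let $K$ be the cone generated by the differences $\Delta_p-\Delta_{p(w)}$ for least-cost routes $p$ of each pair $w$, together with their negatives for used routes. Then the equilibrium arc flow is locally unique and semidifferentiable, and its semiderivative is the unique solution of
$$\dot x=z+\Delta_1s,\qquad \dot f=L\dot x+Mr,\qquad K\ni z\perp\dot f\in K^*. \tag{2.1}$$
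Here $K^*$ consists of the vectors having nonnegative inner product with all of $K$.

**Lemma 2.1.** *The first-order response of a regular problem satisfies C1–C3. If $L$ is symmetric, it also satisfies C4.*

**Proof.** The semiderivative of $\psi_w$ is the minimum of $\langle\Delta_p,\dot f\rangle$ over the least-cost routes of $w$. Since $\dot f\in K^*$, the route $p(w)$ attains this minimum, so $\dot\psi=\Delta_1^T\dot f$. The solution map of (2.1) is continuous, and its graph is a finite union of polyhedral cones. This gives C1.

By (2.1), $\langle\delta\dot f,\delta z\rangle\le0$. Therefore
$$\langle\delta\eta,\delta s\rangle-\langle\delta\xi,\delta r\rangle=\langle L\,\delta\dot x,\delta\dot x\rangle-\langle\delta\dot f,\delta z\rangle\ge\langle L\,\delta\dot x,\delta\dot x\rangle,$$
which gives C2. If the left side vanishes, then $\delta\dot x=0$, and hence $\delta\zeta=0$, $\delta\xi=0$, and $\delta\dot\psi=\Delta_1^TM\delta r$. The node imbalances of $\dot x$ determine $s$, so $\delta s=0$. Thus C3 holds, with $N$ formed by the first $k$ rows of $\Delta_1^TM$.

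If $L$ is symmetric, (2.1) is the optimality condition for
$$V(r,s)=\min_{z\in K}\ \tfrac12\langle L(z+\Delta_1s),z+\Delta_1s\rangle+\langle Mr,z+\Delta_1s\rangle.$$
The minimizer is unique and continuous in $(r,s)$, so the envelope theorem gives $\nabla V=(\xi,\eta)$. □

### 2.2. Grid Networks

By a *planar affine problem* we mean a problem with the following features. The network is planar and acyclic. It has $\omega=\max\{k,2\}$ OD pairs with distinct endpoints, and all directed paths are available as routes. The cost function is $f(u,x)=c+Lx+Mu$, with $L$ positive definite. The problem is *separable* if $L$ is diagonal. Its equilibrium arc flow is unique by strong monotonicity.

**Lemma 2.2.** *Let $Q$ be a positive definite matrix of order $n\ge\omega\ge2$. There is a planar acyclic network with $\omega$ OD pairs, having distinct endpoints, and a set of routes, called lanes, with the following properties. Here $\Delta$ and $\Lambda$ are restricted to lanes.*

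(a) *The lanes of an OD pair have the same number of arcs, and its other paths have more.*

(b) *There is a matrix $E$ with $n$ rows such that the first $\omega$ rows of $E\Delta$ form $\Lambda$. For $i>\omega$, row $i$ of $E$ reads the flow on an arc that belongs to just one lane $i^+$. These lanes are distinct, and each OD pair has a lane not among them.*

(c) *There are a positive definite matrix $L$, diagonal if $Q$ is symmetric, and a matrix $J$ such that*
$$E\Delta J=I,\qquad\Delta^TL\Delta J=\Delta^TE^TQ. \tag{2.2}$$

**Proof.** Suppose first that $Q$ is symmetric. The matrices $cc^T$ with $c\in\mathbb Z^n$ generate a convex cone that is dense in the positive semidefinite cone, and that therefore contains its interior. Apply this fact after subtracting from $Q$ a small multiple of the sum of a spanning family of such matrices. We obtain
$$Q=\sum_e\gamma_e^0c_ec_e^T,\qquad\gamma_e^0>0,\quad c_e\in\mathbb Z^n\setminus\{0\}, \tag{2.3}$$
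where the matrices $c_ec_e^T$ span the symmetric matrices.

*The network.* Take a rectangular grid with rows labeled $0$, $i^+$, and $i^-$ for $1\le i\le n$. Row $w^+$ belongs to OD pair $w$ for $3\le w\le\omega$. All other rows belong to pair 1 and are placed on top. The columns belong to pair 2 and are grouped into consecutive *bundles*, specified below.

Each crossing of a row and a column is an arc. Its head is joined by arcs to the tails of the next crossings to the east and to the south. Each row has a first arc from its origin and a last arc to its destination. Origin 2 has one *entry arc* for each bundle, whose head is joined to the top of each column in that bundle. Each column has a last arc to destination 2.

This network is planar and acyclic. The lanes are the rows and the columns. Any other path of pair 1 makes an additional move south, and any other path of pair 2 an additional move east. The remaining pairs have one path each. This proves (a).

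Let row $i$ of $E$ sum the flows leaving origin $i$ if $i\le\omega$, and read the first arc of row $i^+$ if $i>\omega$. This gives (b). Each lane has an arc of its own, so $\Delta$ is injective.

*The bundles.* Each column will be *tied* to one row, and its crossing with that row is called *stiff*. For each $i$, take a bundle of two columns tied to $i^+$ and $i^-$. Take another bundle whose columns are tied to $0,1^-,3^-,\dots,\omega^-$. The entry arcs of these $n+1$ bundles are also called stiff.

Consider signed lane flows $q$ that put zero flow on all stiff arcs, and write $z_i=q_{i^+}$. These flows are described by
$$q_{i^-}=-z_i,\qquad q_0=z_1+\sum_{w=3}^\omega z_w,\qquad q_{\text{column}}=-q_{\text{its tied row}}.$$
The total flow of pair $w$ is then $z_w$ for every $w\ne2$.

For a nonzero integer vector $c$, form a bundle with $c_i$ columns tied to $i^-$ when $c_i>0$, and $-c_i$ columns tied to $i^+$ when $c_i<0$. Its entry arc carries $\langle c,z\rangle$. Add such a bundle for each $c_e$, and call its entry arc *tuning arc* $e$. Add one more for the vector $(0,1,0,\dots,0)^T-\sum_ec_e$, unless that vector is zero. The total flow of pair 2 is now $z_2$. Thus the lane flows that vanish on the stiff arcs are exactly the vectors $Bz$, for a matrix $B$ with $E\Delta B=I$.

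*The slopes.* Let $L$ be diagonal, with entries $1/\epsilon$ on stiff arcs, $\gamma_e$ on tuning arc $e$, and $\epsilon$ elsewhere. Then
$$H:=\Delta^TL\Delta=\epsilon^{-1}H_0+H_1(\gamma)+\epsilon H_2,$$
where $H_0$ is positive semidefinite, its kernel is the range of $B$, and $B^TH_1(\gamma)B=\sum_e\gamma_ec_ec_e^T$.

Complete $B$ to a basis $[B,B']$, and multiply the second block row of $[B,B']^TH[B,B']$ by $\epsilon$. The resulting matrix is polynomial in $(\gamma,\epsilon)$, and it is block triangular and invertible at $(\gamma^0,0)$. Hence $H^{-1}$ extends smoothly to a neighborhood of that point, with value $B(B^TH_1(\gamma)B)^{-1}B^T$ at $\epsilon=0$. It follows that
$$\Phi(\gamma,\epsilon)=(E\Delta H^{-1}\Delta^TE^T)^{-1}$$
is smooth and symmetric there, with $\Phi(\gamma,0)=\sum_e\gamma_ec_ec_e^T$. Its derivative in $\gamma$ is onto the symmetric matrices. By (2.3) and the implicit function theorem, $\Phi(\gamma,\epsilon)=Q$ for some $\epsilon>0$ and $\gamma>0$. Then $J=H^{-1}\Delta^TE^TQ$ satisfies (2.2).

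For general $Q$, carry out this construction for its symmetric part, and then add $\frac12E^T(Q-Q^T)E$ to $L$. Positive definiteness is preserved, and (2.2) holds with the same $J$. □

**Proposition 2.3.** *Write $z=(s,a,\lambda)$, where $s\in\mathbb R^k$ and $a\in\mathbb R^j$. Let $Q$ be positive definite, let $P$ be a matrix with $m$ rows, and let $h$ be a vector. Let $\Sigma$ be a bounded set of tuples $(r,z,\eta,\sigma)$ satisfying*
$$Qz+P^Tr+h=(\eta,0,\sigma),\qquad0\le\lambda\perp\sigma\ge0. \tag{2.4}$$
*There are a planar affine problem, separable if $Q$ is symmetric, $j$ distinct arcs, and vectors $\bar x,\bar d,\bar\psi$ with the following property. For each tuple in $\Sigma$, the demand $\bar d+s$ is positive, and the equilibrium for $(u,d)=(r,\bar d+s)$ satisfies*
$$x-\bar x=a\ \text{ on those arcs},\qquad M^T(x-\bar x)=Pz,\qquad\psi_w-\bar\psi_w=\eta_w\quad(w\le k).$$
*If $P$ selects $m$ distinct coordinates of $a$, then $u$ consists of tolls on the corresponding arcs.*

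**Proof.** If $k<2$, append zero coordinates to $s$ and $\eta$, and extend $Q$ by an identity block and $P,h$ by zeros. Apply Lemma 2.2. Let $\bar q$ be zero on the lanes $i^+$ that correspond to coordinates of $\lambda$, and equal to a large constant on all other lanes. Put $\bar x=\Delta\bar q$, $\bar d=\Lambda\bar q$, and
$$f(u,x)=C\mathbf 1+L(x-\bar x)+E^T(P^Tu+h).$$

For a tuple in $\Sigma$, let $q=\bar q+Jz$ and $x=\Delta q$. By (2.2), $E(x-\bar x)=z$. Thus $q$ meets the demand $\bar d+s$ and equals $\lambda$ on the lanes corresponding to $\lambda$. Since $\Sigma$ is bounded, the constant in $\bar q$ can be chosen to make $q$ positive on every other lane.

Let $\bar\psi_w$ be $C$ times the number of arcs in a lane of $w$. By (2.2) and (2.4), the vector of lane costs is
$$\Lambda^T\bar\psi+\Delta^TE^T(\eta,0,\sigma).$$
Every lane of $w$ therefore costs $\bar\psi_w+\eta_w$, except that the lane carrying $\lambda_i$ costs $\sigma_i$ more. The arc costs differ from $C$ by amounts that are bounded on $\Sigma$ independently of $C$. For large $C$ they are positive, and by Lemma 2.2(a) every path that is not a lane is more expensive than the lanes of its pair. Since $\lambda\perp\sigma$, the flow $q$ is an equilibrium. The remaining assertions follow from $M=E^TP^T$. □

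### 2.3. First-Order Perturbations

We first record an identity. If $(\xi,\eta)=\nabla V$ on a product of convex sets and $W=V-\langle r,\xi\rangle$, then
$$\begin{aligned}&W'-W-\langle\eta,s'-s\rangle+\langle r,\xi'-\xi\rangle\\&\quad=\big[V(r',s')+\langle\xi',r-r'\rangle-V(r,s')\big]+\big[V(r,s')-V(r,s)-\langle\eta,s'-s\rangle\big],\end{aligned} \tag{2.5}$$
where primes denote values at $(r',s')$. Under C2, $V$ is concave in $r$ and convex in $s$, so both brackets are nonnegative.

Now let a map on $\mathbb R^m\times\mathbb R^k$ satisfy C1–C3. Put
$$v=(s,\ \xi-N^Ts),\qquad y=(\eta-Nr,\ -r).$$
These pairs form a finite union $\Gamma$ of polyhedral cones, and $\langle y,v'\rangle=\langle\eta,s'\rangle-\langle r,\xi'\rangle$. In particular, $\langle\delta y,\delta v\rangle$ is the left side of (0.2). By C2 and C3, (1.9) holds. Also by C3, $g=(\zeta,\eta-Nr)$ is a function of $v$. Its graph is a finite union of polyhedral cones, so it is piecewise linear.

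If C4 holds as well, we can verify (1.11). Normalize $V(0)=0$. Euler's identity gives $2W=\langle y,v\rangle$, so the expression (2.5) equals $\frac12\langle y,v\rangle+\frac12\langle y',v'\rangle-\langle y,v'\rangle$. Suppose that it vanishes. The second bracket then forces $\eta(r,s')=\eta(r,s)$, and C3 gives $s=s'$. The first bracket forces $\xi(r,s')=\xi'$. Hence $v=v'$, as required.

Apply Proposition 1.4, and split $R$ into row blocks $R_1,R_2$ according to the two components of $v$. By (1.10), there are matrices $A$ and $T$ with
$$A\lambda=(s,\zeta),\qquad T\lambda=(\eta-Nr,0),$$
where the first block of $A$ is $R_1$. The vector complementary to $\lambda$ in (1.10) is
$$\sigma=G\lambda-R_1^T(\eta-Nr)+R_2^Tr.$$
Take $Q$ from Lemma 1.5, and put $z=(s,\zeta,\lambda)$ and $P=[N^T,\,0,\,R_2]$. Then
$$Qz+P^Tr=(\eta,0,\sigma),\qquad Pz=\xi.$$

Apply Proposition 2.3, with $h=0$, to the tuples with $\|(r,s)\|\le1$. We obtain a planar affine problem, separable under C4, that is regular at $(u^0,d^0)=(0,\bar d)$. The changes in its observed quantities equal $(\zeta,\xi,\eta)$ throughout the unit ball. By positive homogeneity, the given map is its first-order response.

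### 2.4. Finite Perturbations

Let $(\zeta,\xi,\eta)$ be piecewise affine and strictly monotone on a compact box $\Omega\subset\mathbb R^m\times\mathbb R^k$ with nonempty interior. Extend it by positive homogeneity to the points $p=(r,s,t)$ of the cone over $\Omega\times\{1\}$, and divide that cone into a fan on whose cones the extension is linear.

If C4 holds on $\Omega$, then $t^2V(r/t,s/t)$ is a quadratic form on each cone. Let $\theta$ be its partial derivative in $t$, which is piecewise linear. If C4 does not hold, let $\theta=0$. For a constant $\mu$, put
$$v=(s,\xi,t),\qquad y=(\eta,-r,\theta+\mu t).$$
Let $b(p,p')=\langle y,v'\rangle$ under C4, and let $b$ be the symmetrization of this function otherwise. In either case $b$ is symmetric on each cone; under C4 this expresses the symmetry of a Hessian. Consequently
$$D(p,p')=b(p,p)+b(p',p')-2b(p,p')$$
is unchanged when $(p,p')$ is replaced by its reduction, as defined in §1.1.

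If $t=t'$ and $p\ne p'$, then $D>0$. To see this, scale so that $t=1$. Without C4, $D$ is the left side of (0.2). With C4, it is twice the expression (2.5), and $V$ is strictly concave in $r$ and strictly convex in $s$.

The constant $\mu$ enters $D$ only through the term $\mu(t-t')^2$. By compactness of the normalized reduced pairs, a large $\mu$ therefore makes $D$ positive whenever $p\ne p'$. This gives (1.9), and also (1.11) under C4. Since $D(p,p')+D(p',p)=2\langle\delta y,\delta v\rangle$, it also shows that $v$ determines $p$. Thus $g=(\zeta,y)$ is a piecewise linear function of $v$.

Apply Proposition 1.4, and then Lemma 1.5 with $A\lambda=(v,\zeta)$ and $T\lambda=(y,0)$, where the first block of $A$ is $R$. We obtain
$$Q(v,\zeta,\lambda)=(y,0,\sigma),\qquad0\le\lambda\perp\sigma\ge0.$$
Set $t=1$, discard the row belonging to $t$, and move the column belonging to $t$ into a constant vector $h$. The remaining principal submatrix is positive definite. The system now has the form (2.4), with $a=(\xi,\zeta)$ and with $P$ selecting $\xi$. Proposition 2.3 realizes it on all of $\Omega$.

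### 2.5. Summary

Lemma 2.1 and §2.3 prove the following characterization.

**Theorem 2.4.** *Let $k,l,m\ge0$, and let $(\zeta,\xi,\eta)$ map $\mathbb R^m\times\mathbb R^k$ to $\mathbb R^l\times\mathbb R^m\times\mathbb R^k$.*

(a) *This map is the first-order response of a regular problem if and only if it satisfies C1–C3.*

(b) *It is the first-order response of a regular problem with separable costs if and only if it satisfies C1–C4.*

*In both cases the problem can be taken to be planar affine, with $\max\{k,2\}$ OD pairs.*

In this theorem one cost parameter may act on several arcs. Under strict monotonicity, §2.4 gives more.

**Theorem 2.5.** *Let $(\zeta,\xi,\eta)$ be piecewise affine and strictly monotone on a compact box $\Omega\subset\mathbb R^m\times\mathbb R^k$ with nonempty interior. There are a planar affine problem, $m$ tolled arcs, $l$ further counted arcs, and vectors $\bar x,\bar d,\bar\psi$ with the following property. For every $(r,s)\in\Omega$, the demand $\bar d+s$ is positive, and the equilibrium under that demand and the tolls $r$ satisfies*
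$$x-\bar x=\xi(r,s)\ \text{ on the tolled arcs},\qquad x-\bar x=\zeta(r,s)\ \text{ on the counted arcs},$$
*and $\psi_w-\bar\psi_w=\eta_w(r,s)$ for $w\le k$. If C4 holds on $\Omega$, the costs can be taken separable.*

Lu (2008) computes the semiderivative from a linear equilibrium problem. Theorem 2.4 identifies the range of that computation for regular problems. Any statement about the response (0.1) that is valid for all of them follows from C1–C3. No further statement becomes valid when the network is required to be planar and acyclic, or the costs affine. By Lemma 2.1, symmetric interactions between arcs also produce no responses beyond those of separable costs.

For separable costs with all paths available, two OD pairs cannot be reduced to one. The response $\zeta=2s$, $\eta=s$, with $m=0$ and $k=l=1$, satisfies C1–C4. It violates the single-pair bound $|\zeta|\le|s|$ of Englert, Franke, and Olbrich (2010).

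## 3. Examples

The first example shows that the matrix $N$ in C3 imposes a real restriction. The second concerns tolls on single arcs, and the third concerns bilevel problems.

### 3.1. Example 1

Let $m=k=1$ and $l=0$, and put $(\xi,\eta)=\nabla V$, where
$$V(r,s)=\begin{cases}\frac32s^2-\frac12r^2,&|r|\le|s|,\\[2pt] 2s^2-|rs|,&|s|\le|r|\le3|s|,\\[2pt] \frac12s^2-\frac16r^2,&3|s|\le|r|.\end{cases}$$
This function is continuously differentiable, concave in $r$, and strictly convex in $s$. Hence C1, C2, and C4 hold.

Fix $s=1$. For $1\le r\le3$ we have $\xi=-1$ and $\eta=4-r$, so C3 would require $N=-1$. For $-3\le r\le-1$ we have $\xi=1$ and $\eta=4+r$, so it would require $N=1$. Thus no regular problem has this response. In contrast, the gradient of $V-\epsilon r^2$ is strictly monotone, and therefore realizable, for every $\epsilon>0$. The obstruction would be invisible to any theorem about approximate realization.

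### 3.2. Example 2

With the same dimensions, let $\xi=s/2$ and $\eta=s+r/2$. The left side of (0.2) is $(\delta s)^2$, and C1–C4 hold with $N=1/2$ and with no other $N$. By Theorem 2.4, this is the response of a separable problem. If $u$ were a toll on one arc, however, the proof of Lemma 2.1 would give $N\in\{0,1\}$. Hence strict monotonicity in Theorem 2.5 cannot be replaced by C2 and C3.

### 3.3. Example 3

The choice $\xi=-r$, $\eta=s$ is strictly monotone and satisfies C4 whatever $\zeta$ may be. Up to an additive constant, every piecewise affine function on a box is therefore the equilibrium flow on one arc of a separable planar affine problem.

For $k=0$, this means that choosing tolls to minimize the flow on one arc can be an arbitrary piecewise affine minimization problem over a box, already with two OD pairs. For $m=0$, let $Y\subset\Omega$ be any nonempty finite union of polytopes, and let $\zeta(s)$ be the distance from $s$ to $Y$ in the maximum norm. The demands in $\bar d+\Omega$ that reproduce the count $\bar x_a$ on the counted arc $a$ are then exactly those in $\bar d+Y$. Thus, within a box, the solution set of an OD estimation problem with a single count can be any such union.

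## 4. Conclusion

Suppose that the base demand is positive, the cost Jacobian is positive definite, and the perturbed OD pairs form a forest. Then piecewise linearity, monotonicity, and rigidity are a complete list of laws for the first-order response, and separable costs add exactly one more law, reciprocity. Strictly monotone piecewise affine responses can be prescribed over an entire box.

The construction adds unobserved arcs and uses slopes of widely different sizes, and we have bounded neither. We have also not characterized the responses when the perturbed OD pairs contain a cycle, or when positive definiteness is weakened to the homeomorphism condition of Lu (2008).
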